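\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hq}{\hat q}
\newcommand{\hR}{\hat R}
\newcommand{\hz}{\hat z}
\newcommand{\htheta}{\hat\theta}
\def\<{\langle}
\def\>{\rangle}

\title{Optimality of Cross-Entropy for Continuous Diffusions:\\
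A Short Proof by Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous diffusions for categorical data are often trained with cross-entropy (CE) loss in place of square loss. Bhatt, Gupta, Montanari and Tandon justified this practice for denoisers fitted locally in time: the generated class probabilities obey a central limit theorem, and CE minimizes the limiting covariance. Their proof has two demanding parts: $(i)$~a second-order perturbation analysis of the probability flow, its inverse and its density; $(ii)$~an expansion of the estimated parameters with a rate that is uniform in time. We give a short, self-contained proof that needs neither. We write the likelihood ratio of the learned sampler to the ideal one as the exponential of a time integral, and expand it. The remainder is bounded by the time-integrated squared parameter error, so the statistical analysis reduces to means and variances. The argument proves the theorem in full, removes a logarithm from its bandwidth condition, and shows that the error in the generated probabilities is asymptotically an i.i.d.\ average.
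\end{abstract}

\tableofcontents

\section{Introduction}

The method of continuous diffusion for categorical data \cite{DSR22} embeds the categories in Euclidean space and trains the denoiser as a classifier, with cross-entropy (CE) loss. The main theorem of Bhatt, Gupta, Montanari and Tandon \cite{BGMT26} gives a statistical reason for this choice. Suppose that a logistic denoiser is fitted at each noise level from the samples in a time window of width $b$. Then the generated class probabilities are asymptotically normal at rate $\sqrt n$, and their covariance is smallest for CE. The only earlier proof we know is the one in \cite[Appendix H]{BGMT26}, which overcomes three obstacles:
\begin{itemize}
\item[$(i)$] The generated class is a discontinuous function of the initial noise, so its response to a parameter error $\Delta(t)$ has to be computed from densities.
\item[$(ii)$] The remainder obtained for that response is $O(\|\Delta\|_\infty^2)$, which calls for rates that hold for a continuum of estimators simultaneously.
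\item[$(iii)$] The estimators are expanded around a smoothed population minimizer, which moves with $b$ and needs an analysis of its own.
\end{itemize}
We treat $(i)$ by a change of measure. This is shorter and gives a better remainder, with which $(ii)$ does not arise. Expanding around the true parameter then avoids $(iii)$. The next paragraphs compare the two proofs.

\paragraph{Linear response.}
Proposition H.4 of \cite{BGMT26} uses first and second variational equations, mixed derivatives of the inverse flow, Gaussian bounds on derivatives of the density, and a linearized transport equation. We use none of these. Liouville's formula gives the likelihood ratio exactly (Lemma~\ref{lem:ratio}). Its logarithm integrates, along the learned trajectory, a function that vanishes \emph{at every point of space} when the parameter is correct. The displacement of the trajectory therefore matters only to second order, and a Gronwall bound on it suffices. The remainder is $O(\int\|\Delta(t)\|^2\de t)$ (Proposition~\ref{prop:response}).

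\paragraph{Parameter estimates.}
Proposition H.5 of \cite{BGMT26} obtains uniform rates for the empirical risk and two of its derivatives, by truncation and Bernstein's inequality. An integrated error can instead be bounded in expectation one time point at a time. Uniformity is then needed only for consistency, with no rate, and Chebyshev's inequality provides it (Proposition~\ref{prop:estimates}).

\paragraph{Limit theorem.}
The smoothed population minimizer never appears, so its existence, uniqueness and bias expansion (Lemma H.10 and Proposition H.3 of \cite{BGMT26}) are not needed. The error in the generated probabilities reduces to the average of one fixed function of the data, and the ordinary central limit theorem applies (Theorem~\ref{thm:main}).

\subsection{Further related work}

Several short steps are kept from \cite{BGMT26} and reproved here. They are the reduction to compact time intervals, the $L^2$ convergence of the smoothed score, the comparison of losses at a fixed time, and the finite-length argument for terminal convergence. The comparison of losses is Godambe's classical argument \cite{God60}. Terminal convergence of such flows was established in \cite{WWMW24}.

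The likelihood ratio formula is also known. It is the deterministic case of the escorted Jarzynski identity \cite{VJ08,AV24}, and a form of the change of variables for continuous normalizing flows \cite{CRBD18}. Writing a response as a covariance with a score is the likelihood ratio method \cite{Gly90}, recently applied to diffusion models in \cite{GZGZ26}. Total variation error bounds for the probability flow appear in \cite{HHL24,LDG24}, and sensitivities of individual samples in \cite{SS25}. Our contribution is to derive from the formula an expansion whose remainder is quadratic in $L^2(\de t)$, and to base the proof on it.

Linearizing a functional of an undersmoothed kernel estimator is a standard strategy \cite{New94}, \cite[Section 8]{NM94}. For uniform expansions of local M-estimators, see \cite{KLX10}. We localize minimizers of convex risks as in \cite{HP93}.

\section{Asymptotic theory}\label{sec:theory}

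\subsection{Optimality of CE loss}\label{sec:model}

A label $\Sigma\in\{0,\dots,k-1\}$ has law $q$, with every $q(\sigma)>0$. The labels are embedded as distinct unit vectors $x(\sigma)\in\reals^d$. Time runs from noise at $t=0$ to data at $t=T$. We write $\E_t$ for expectation under
\[
Y=a(t)x(\Sigma)+\tau(t)G,\qquad G\sim\normal(0,I_d)\ \text{independent of }\Sigma,
\]
and $p_t$ for the density of $Y$. The denoiser has parameter $\theta=(\theta_1,\dots,\theta_{k-1})\in E:=(\reals^{d+1})^{k-1}$. With $\theta_0:=0$, it is
\[
\hat m(y;\theta):=\sum_\sigma \hq_\sigma(y;\theta)\,x(\sigma),\qquad
\hq_\sigma(y;\theta):=\frac{e^{\<\theta_\sigma,(1,y)\>}}{\sum_\alpha e^{\<\theta_\alpha,(1,y)\>}}.
\]
By Bayes' formula, $\hq_\sigma(y;\theta^*(t))$ is the posterior probability of $\Sigma=\sigma$ given $Y=y$, where
\[
\theta^*_\sigma(t):=\Big(\log\frac{q(\sigma)}{q(0)},\ \frac{a(t)}{\tau(t)^2}\{x(\sigma)-x(0)\}\Big).
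\]
Set $c_2:=\dot\tau/\tau$ and $c_1:=\dot a-ac_2$. A parameter path $\theta(\cdot)$ generates samples through the probability flow
\begin{equation}\label{eq:flow}
\dot Z_t=h_t(Z_t;\theta(t)),\qquad Z_0\sim p_0,\qquad
h_t(z;\theta):=c_1(t)\hat m(z;\theta)+c_2(t)z .
\end{equation}
We call the flow driven by $\theta^*$ \emph{ideal}.

The data $D_i=(t_i,\sigma_i,Y_i)$, $i\le n$, are i.i.d. The time $t_i$ has density $\lambda$ on $[0,T]$, and given $t_i=t$, the pair $(\sigma_i,Y_i)$ is distributed as $(\Sigma,Y)$ at time $t$. For a kernel $w$, a bandwidth $b=b_n$ and a loss $\ell$, define
\begin{gather*}
\hE_t f:=\frac1{nb}\sum_{i=1}^n w\Big(\frac{t_i-t}{b}\Big)f(\sigma_i,Y_i),\\
\hR_t(\theta):=\hE_t\,\ell_\Sigma(Y;\theta),\qquad R_t(\theta):=\E_t\,\ell_\Sigma(Y;\theta).
\end{gather*}
The estimate $\htheta(t)$ minimizes $\hR_t$ over a given set $K(t)\subseteq E$. Let $\rP_n$ be the terminal law of \eqref{eq:flow} driven by $\htheta$, conditionally on the data, and put $\hq_n(\sigma):=\rP_n(\{x(\sigma)\})$. The CE loss is $\ell^{\CE}_\sigma(y;\theta):=-\log\hq_\sigma(y;\theta)$.

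\begin{theorem}[Informal; cf.\ {\cite[Theorem 1]{BGMT26}}]\label{thm:informal}
Let $n^{-1/2}\ll b\ll n^{-1/4}$. Under regularity conditions, $\sqrt n(\hq_n-q)\Rightarrow\normal_k(0,V)$ for an explicit matrix $V$. Among Fisher-consistent losses, CE gives the smallest $V$ in the positive semidefinite order.
\end{theorem}

Appendix~\ref{app:main} contains the precise statement (Theorem~\ref{thm:main} and Corollary~\ref{cor:ce}) and its complete proof.

\subsection{Outline of the argument}

The failure of $h_t(\,\cdot\,;\theta)$ to transport $p_t$ is measured by
\begin{equation}\label{eq:g}
g_t(z;\theta):=-\frac{c_1(t)}{p_t(z)}\,\nabla_z\cdot\Big\{p_t(z)\big[\hat m(z;\theta)-\hat m(z;\theta^*(t))\big]\Big\}.
\end{equation}
Put $\xi_t(z):=\nabla_\theta g_t(z;\theta^*(t))$. Suppose the parameter is $\theta^*+\Delta$ on an interval $I$ and $\theta^*$ elsewhere. At the end of $I$, the likelihood ratio to the ideal flow at a point $z$ is
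\[
\exp\Big\{\int_I g_t\big(\hz_t;\theta^*(t)+\Delta(t)\big)\,\de t\Big\}
=1+\int_I\<\xi_t(z_t),\Delta(t)\>\,\de t+O\Big(\int_I\|\Delta(t)\|^2\de t\Big).
\]
Here $\hz_t$ and $z_t$ are the perturbed and ideal trajectories that \emph{end} at $z$. They coincide after $I$ and so produce the same class, which is why the discontinuity of the class does no harm.

For $\Delta=\htheta-\theta^*$, a bias and variance calculation at each $t$ shows that the remainder is $o_{\rP}(n^{-1/2})$, and that the linear term is an i.i.d.\ average to the same accuracy. The function $\xi_t$ does not depend on the loss. Hence the efficiency of maximum likelihood at each $t$ carries over to $\hq_n$.

\section{Discussion and limitations}

The proof rests on the fact that the generated law responds to parameter errors with a remainder that is quadratic in $L^2(\de t)$. Our constants deteriorate near the ends of $[0,T]$. We therefore keep the two endpoint hypotheses of \cite[Theorem 3]{BGMT26}, stated below as \eqref{eq:endpoint} and \eqref{eq:integrable}, and do not attempt to verify them for particular schedules.

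The longer route of \cite{BGMT26} also yields a uniform rate for $\htheta$ and its leading bias coefficient, which we bypass. Their separate result on the inefficiency of diffusion sampling for two classes \cite[Theorem 2]{BGMT26} is not considered here.

\section*{AI use statement}
This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

\appendix

\section{Optimality of CE loss: Statements and proofs for Section~\ref{sec:theory}}\label{app:main}

Section~\ref{app:setting} lists the assumptions and two facts about the flow. Section~\ref{app:props} states one deterministic and one statistical proposition, and Section~\ref{app:theorem} states the main result. All proofs are in Section~\ref{app:proofs}.

\subsection{Setting and assumptions}\label{app:setting}

We use the model of Section~\ref{sec:model}, with $k,d$ fixed and $n\to\infty$. The estimator $\htheta(t)$ may be any measurable function of $t$ and the data that minimizes $\hR_t$ over $K(t)$ whenever a minimizer exists. Gradients of losses and risks are taken in $\theta$. The following assumptions hold throughout.

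\begin{assumption}[Schedule]\label{ass:schedule}
The functions $a,\tau$ are smooth on $[0,T]$, with $a(0)=0$, $a(T)=1$, $\tau(T)=0$ and $\tau>0$ on $[0,T)$. The density $\lambda$ is positive and $C^2$ on $(0,T)$.
\end{assumption}

\begin{assumption}[Kernel and undersmoothing]\label{ass:kernel}
The kernel $w$ is a continuous symmetric probability density on $\reals$ that vanishes outside $[-1,1]$. The bandwidth satisfies $nb^4\to0$ and $nb^2\to\infty$.
\end{assumption}

\begin{assumption}[Loss]\label{ass:loss}
The map $(t,\theta)\mapsto R_t(\theta)$ is $C^3$ near the curve $\{(t,\theta^*(t)):0<t<T\}$. For $0<t<T$, the unique minimizer of $R_t$ over $K(t)$ is $\theta^*(t)$, and $H(t):=\nabla^2R_t(\theta^*(t))\succ0$. For each compact interval $I\subset(0,T)$ there are a compact convex set $K_0\subset E$ and $r_0>0$ such that:
\begin{enumerate}
\item For $t\in I$, the set $K(t)\cap K_0$ contains the ball of radius $r_0$ about $\theta^*(t)$.
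\item Either $(a)$ the set $\{(t,\theta):t\in I,\ \theta\in K(t)\}$ is a compact subset of $I\times K_0$; or $(b)$ $K(t)=E$ on $I$, and each $\ell_\sigma(y;\,\cdot\,)$ is finite and convex.
\item For $0\le j\le3$, $\nabla^j\ell_\sigma(y;\theta)$ is continuous near $\reals^d\times K_0$. On $\reals^d\times K_0$ its norm is at most $M(y):=C_0(1+\|y\|)^\kappa$, for some constants $C_0,\kappa$.
\end{enumerate}
\end{assumption}

These conditions follow from the hypotheses of \cite[Theorem 3]{BGMT26}. In that paper $\tau=\tau_0\sqrt s$, with $\tau_0,s$ smooth and $s\ge s(0)>0$. Their kernel is unnormalized, which does not change the minimizers. They require in addition that $w$ be H\"older, that each $K(t)$ be convex, and that $\sqrt n\,b/\log(1/b)\to\infty$.

\begin{lemma}[Change of measure]\label{lem:ratio}
Let $I=[t_-,t_+]\subset[0,T)$, and let $\theta:I\to E$ be bounded and measurable. The flow driven by $\theta$ over $I$ carries the density $p_{t_-}$ to
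\[
p_{t_+}(z)\,e^{\Lambda(z)},\qquad \Lambda(z):=\int_I g_t(\hz_t;\theta(t))\,\de t ,
\]
where $\hz_t$ is the trajectory of this flow with $\hz_{t_+}=z$.
\end{lemma}

From now on $Z_t$ denotes the ideal flow, started from $p_0$.

\begin{lemma}[Terminal convergence \cite{WWMW24,BGMT26}]\label{lem:terminal}
For $t<T$, $Z_t$ has density $p_t$. The limit $Z_T:=\lim_{t\uparrow T}Z_t$ exists almost surely, and $\prob(Z_T=x(\sigma))=q(\sigma)$.
\end{lemma}

\subsection{Linear response and parameter estimates}\label{app:props}

Let $\cA_\sigma(t)$ be the Borel set of points from which the ideal flow, started at time $t$, converges to $x(\sigma)$. The response kernel $L_\sigma(t)\in E$ of \cite{BGMT26} is defined by
\[
\<L_\sigma(t),A\>=-c_1(t)\int_{\cA_\sigma(t)}\nabla_z\cdot\big\{p_t(z)\,\partial_\theta\hat m(z;\theta^*(t))[A]\big\}\,\de z,\qquad A\in E .
\]
Recall that $\xi_t(z)=\nabla_\theta g_t(z;\theta^*(t))$. By \eqref{eq:g} and Lemma~\ref{lem:terminal}, the definition reads
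\begin{equation}\label{eq:L}
L_\sigma(t)=\int_{\cA_\sigma(t)}\xi_t(z)p_t(z)\,\de z=\E\big[\one\{Z_T=x(\sigma)\}\,\xi_t(Z_t)\big].
\end{equation}
In the next two propositions, $I=[t_-,t_+]\subset(0,T)$ is fixed, and $\|\cdot\|_\infty$, $\|\cdot\|_2$ are the supremum and $L^2$ norms on $I$.

\begin{proposition}[Linear response with an $L^2$ remainder]\label{prop:response}
Each $L_\sigma$ is continuous on $I$, and $\sum_\sigma L_\sigma(t)=0$. For measurable $\Delta:I\to E$ with $\|\Delta\|_\infty\le1$, let $\rP_\Delta$ be the terminal law of the flow driven by $\theta^*+\Delta$ on $I$ and by $\theta^*$ elsewhere. Then, with $C$ independent of $\Delta$,
\[
\Big|\rP_\Delta(\{x(\sigma)\})-q(\sigma)-\int_I\<L_\sigma(t),\Delta(t)\>\,\de t\Big|\le C\|\Delta\|_2^2 .
\]
\end{proposition}

Define
\[
\zeta(t,\sigma,y):=-\frac{H(t)^{-1}\nabla\ell_\sigma(y;\theta^*(t))}{\lambda(t)},\qquad
Q(t):=H(t)^{-1}\,\E_t\big[\nabla\ell\,\nabla\ell^\top\big]\,H(t)^{-1},
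\]
where $\nabla\ell$ stands for $\nabla\ell_\Sigma(Y;\theta^*(t))$. Since $\theta^*(t)$ is an interior minimizer, $\nabla R_t(\theta^*(t))=0$. Thus, given $t_i=t$, the vector $\zeta(D_i)$ has mean zero and covariance $Q(t)/\lambda(t)^2$.

\begin{proposition}[Integrated parameter error]\label{prop:estimates}
Let $\Delta:=\htheta-\theta^*$ on $I$. Then $\|\Delta\|_\infty=o_{\rP}(1)$ and $\|\Delta\|_2^2=o_{\rP}(n^{-1/2})$. For every continuous $\phi:I\to E$,
\begin{equation}\label{eq:linear}
\int_I\<\phi(t),\Delta(t)\>\,\de t=\frac1n\sum_{i:\,t_i\in I}\<\phi(t_i),\zeta(D_i)\>+o_{\rP}(n^{-1/2}).
\end{equation}
\end{proposition}

\subsection{Limit of the generated probabilities}\label{app:theorem}

For $0<\eps<T/2$, let $\rP_{n,\eps}$ be the terminal law of the flow driven by $\htheta$ on $I_\eps:=[\eps,T-\eps]$ and by $\theta^*$ elsewhere. Define $\varphi=(\varphi_0,\dots,\varphi_{k-1})$ and $V\in\reals^{k\times k}$ by
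\[
\varphi_\alpha(t,\sigma,y):=\<L_\alpha(t),\zeta(t,\sigma,y)\>,\qquad
V_{\alpha\beta}:=\int_0^T\frac{\<L_\alpha(t),Q(t)L_\beta(t)\>}{\lambda(t)}\,\de t .
\]
The next two statements contain Theorem 3 and Corollary H.7 of \cite{BGMT26}, which together are the formal version of their Theorem 1.

\begin{theorem}[Generated class probabilities]\label{thm:main}
Let Assumptions~\ref{ass:schedule}--\ref{ass:loss} hold. Suppose, as in \cite{BGMT26}, that
\begin{align}
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\prob\big(\sqrt n\,\|\rP_n-\rP_{n,\eps}\|_{\rm TV}>\eta\big)&=0&&\text{for all }\eta>0,\label{eq:endpoint}\\
V_{\alpha\alpha}&<\infty&&\text{for all }\alpha.\label{eq:integrable}
\end{align}
Then $V\one=0$, and
\[
\sqrt n(\hq_n-q)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(D_i)+o_{\rP}(1)\ \Rightarrow\ \normal_k(0,V).
\]
\end{theorem}

In the corollary, a superscript indicates the loss, and $\lambda$ is the same for both losses.

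\begin{corollary}[Optimality of cross-entropy]\label{cor:ce}
Let $\ell$ satisfy Assumption~\ref{ass:loss} and \eqref{eq:integrable}. Suppose it is locally Fisher consistent: for $0<t<T$ and all $\theta$ near $\theta^*(t)$,
\begin{equation}\label{eq:fisher}
\int\sum_\sigma\hq_\sigma(y;\theta)\,\nabla\ell_\sigma(y;\theta)\,p_t(y)\,\de y=0 .
\end{equation}
Then CE, with $K(t)=E$, satisfies the same three conditions, and
\[
V^\ell-V^{\CE}=\operatorname{Cov}\big(\varphi^\ell(D_1)-\varphi^{\CE}(D_1)\big)\succeq0 .
\]
\end{corollary}

The square loss $\|x(\sigma)-\hat m(y;\theta)\|^2$ satisfies \eqref{eq:fisher}, because $\sum_\sigma\hq_\sigma\{x(\sigma)-\hat m\}=0$.

\subsection{Proofs for Sections~\ref{app:setting}--\ref{app:theorem}}\label{app:proofs}

Constants $C$ may depend on the model and on $I$, but not on $n$, $t$, $z$ or $\Delta$. The softmax map is bounded together with its derivatives of each order. By the chain rule, for $\theta$ in a bounded set,
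\begin{equation}\label{eq:softmax}
\|\partial_z^{\,i}\partial_\theta^{\,j}\hat m(z;\theta)\|\le C(1+\|z\|)^j,\qquad 0\le i,j\le3 .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:ratio}}

Since $\dot a\,x(\Sigma)+\dot\tau G=c_1x(\Sigma)+c_2Y$, the ideal velocity is
\begin{equation}\label{eq:velocity}
h_t(z;\theta^*(t))=\E_t\big[\dot a(t)x(\Sigma)+\dot\tau(t)G\,\big|\,Y=z\big].
\end{equation}
Differentiating $\E f(a(t)x(\Sigma)+\tau(t)G)$ in $t$, for test functions $f$, therefore gives the continuity equation $\partial_tp_t+\nabla\cdot\{p_th_t(\,\cdot\,;\theta^*(t))\}=0$. Together with \eqref{eq:g}, this shows that for every $\theta$,
\[
\partial_tp_t+\nabla\cdot\{p_th_t(\,\cdot\,;\theta)\}=-p_t\,g_t(\,\cdot\,;\theta).
\]
By \eqref{eq:softmax}, the field $h_t(\,\cdot\,;\theta(t))$ has linear growth and bounded first and second derivatives, uniformly on $I$. Hence $z\mapsto\hz_t$ is a diffeomorphism. Its Jacobian determinant $J_t$ obeys Liouville's formula $\frac{\de}{\de t}\log J_t=\nabla\cdot h_t(\hz_t;\theta(t))$. The function $\log\{p_t(\hz_t)J_t\}$ is absolutely continuous in $t$, and almost everywhere
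\[
\frac{\de}{\de t}\log\{p_t(\hz_t)J_t\}
=\frac{\partial_tp_t+\<\nabla p_t,h_t\>}{p_t}+\nabla\cdot h_t=-g_t(\hz_t;\theta(t)).
\]
Integrating over $I$ and using $J_{t_+}=1$, we get $p_{t_-}(\hz_{t_-})J_{t_-}=p_{t_+}(z)e^{\Lambda(z)}$. The left side is the transported density at $z$.\qed

\subsubsection{Proof of Lemma~\ref{lem:terminal}}

Since $g_t(\,\cdot\,;\theta^*(t))=0$, Lemma~\ref{lem:ratio} gives $Z_t\sim p_t$. By \eqref{eq:velocity} and Jensen's inequality,
\[
\E\int_0^T\|\dot Z_t\|\,\de t\le\int_0^T\big(|\dot a|+\sqrt d\,|\dot\tau|\big)\,\de t<\infty .
\]
So almost every trajectory has finite length and converges. The law of $Z_T$ is the weak limit of $p_t$ as $t\uparrow T$, which is the law of $x(\Sigma)$.\qed

\subsubsection{Proof of Proposition~\ref{prop:response}}

With $u:=\hat m(z;\theta)-\hat m(z;\theta^*(t))$, we have
\[
g_t(z;\theta)=-c_1(t)\big\{\nabla_z\cdot u+\<u,\nabla\log p_t(z)\>\big\},\qquad
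\nabla\log p_t(z)=\frac{a(t)\hat m(z;\theta^*(t))-z}{\tau(t)^2}.
\]
For $t\in I$ and $\|\theta-\theta^*(t)\|\le1$, the bounds \eqref{eq:softmax} then give
\begin{equation}\label{eq:gbounds}
|g_t|\le C(1+\|z\|),\qquad \|\nabla_{(z,\theta)}g_t\|+\|\nabla^2_{(z,\theta)}g_t\|\le C(1+\|z\|)^3 .
\end{equation}

Fix $z$ and put $\nu:=1+\|z\|$. Let $z_t$ and $\hz_t$ be the ideal and perturbed trajectories on $I$ with $z_{t_+}=\hz_{t_+}=z$. By linear growth of the velocity, both have norm at most $C\nu$. By \eqref{eq:softmax}, their velocities differ by at most $C\|\hz_t-z_t\|+C\nu\|\Delta(t)\|$. Gronwall's inequality and Cauchy--Schwarz give
\[
\sup_{t\in I}\|\hz_t-z_t\|\le C\nu\|\Delta\|_2 .
\]

Since $g_t(\,\cdot\,;\theta^*(t))$ vanishes identically, both $g_t$ and $\nabla_zg_t$ are zero at $(z_t,\theta^*(t))$. Taylor's formula at this point reads
\[
\big|g_t(\hz_t;\theta^*(t)+\Delta(t))-\<\xi_t(z_t),\Delta(t)\>\big|\le C\nu^3\big(\|\Delta(t)\|^2+\|\hz_t-z_t\|^2\big).
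\]
Let $\Lambda$ be as in Lemma~\ref{lem:ratio} for the path $\theta^*+\Delta$, and let $\Lambda_1(z):=\int_I\<\xi_t(z_t),\Delta(t)\>\,\de t$. Then
\[
|\Lambda-\Lambda_1|\le C\nu^5\|\Delta\|_2^2,\qquad |\Lambda|\le C\nu^3\|\Delta\|_2,\qquad |\Lambda|\le C\nu .
\]
The first bound follows from the two preceding displays. The other two follow from \eqref{eq:gbounds}, with the mean value theorem in $\theta$ for the second. Consequently
\begin{equation}\label{eq:expansion}
|e^\Lambda-1-\Lambda_1|\le|\Lambda-\Lambda_1|+\Lambda^2e^{|\Lambda|}\le Ce^{C\nu}\|\Delta\|_2^2 .
\end{equation}

The perturbed flow is ideal before $t_-$ and after $t_+$. By Lemmas~\ref{lem:ratio} and \ref{lem:terminal},
\[
\rP_\Delta(\{x(\sigma)\})=\int_{\cA_\sigma(t_+)}e^{\Lambda}p_{t_+}\,\de z
=\E\big[\one\{Z_T=x(\sigma)\}\,e^{\Lambda(Z_{t_+})}\big].
\]
Insert \eqref{eq:expansion} with $z=Z_{t_+}$, so that $z_t=Z_t$. The term $1$ contributes $q(\sigma)$. By \eqref{eq:L}, the term $\Lambda_1$ contributes $\int_I\<L_\sigma,\Delta\>\,\de t$. The error is $O(\|\Delta\|_2^2)$, because $e^{C\|z\|}$ is integrable against the Gaussian mixture $p_{t_+}$.

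Finally, $\xi_t(Z_t)$ is continuous in $t\in I$ and bounded by $C(1+\|Z_{t_+}\|)^3$, so $L_\sigma$ is continuous by dominated convergence. Each coordinate of $p_t\xi_t$ is an integrable divergence of a field with Gaussian decay. Hence $\sum_\sigma L_\sigma(t)=\int p_t\xi_t\,\de z=0$.\qed

\subsubsection{Proof of Proposition~\ref{prop:estimates}}

\paragraph{Means and variances.}
Suppose $\|f(\sigma,y)\|\le M(y)$. For $t\in I$ and small $b$,
\begin{equation}\label{eq:moments}
\E\,\hE_tf=\int w(v)\,\lambda(t+bv)\,\E_{t+bv}f\,\de v,\qquad
\E\big\|\hE_tf-\E\,\hE_tf\big\|^2\le\frac{C}{nb}.
\end{equation}
The variance bound holds because each $t_i$ falls in the window with probability $O(b)$, and $\sup_u\E_uM(Y)^2<\infty$. Set
\[
S(t):=\nabla\hR_t(\theta^*(t)),\qquad
\rho(t):=\|S(t)\|+\big\|\nabla^2\hR_t(\theta^*(t))-\lambda(t)H(t)\big\| .
\]
Near $u=t$, the map $u\mapsto\lambda(u)\nabla R_u(\theta^*(t))$ is $C^2$ and the map $u\mapsto\lambda(u)\nabla^2R_u(\theta^*(t))$ is $C^1$, with bounds uniform in $t\in I$. The first vanishes at $u=t$, and $\int vw(v)\,\de v=0$. Thus \eqref{eq:moments} gives $\E S(t)=O(b^2)$, and a bias $O(b)$ for the Hessian. Adding the variances,
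\begin{equation}\label{eq:rho}
\sup_{t\in I}\|\E S(t)\|\le Cb^2,\qquad
\E\int_I\rho(t)^2\,\de t\le C\Big(b^2+\frac1{nb}\Big)=o(n^{-1/2}).
\end{equation}

\paragraph{Consistency.}
We claim that
\begin{equation}\label{eq:lln}
\sup_{I\times K_0}|\hR_t(\theta)-\lambda(t)R_t(\theta)|=o_{\rP}(1),\qquad
\prob\Big(\sup_{t\in I}\hE_tM\le C\Big)\to1 .
\end{equation}
Fix $\eta\in(0,1)$; the constants $C$ below do not depend on it. Choose $\delta\in(0,\eta)$ such that $|w(v)-w(v')|\le\eta$ when $|v-v'|\le\delta$. Let $N(s):=(nb)^{-1}\sum_i\one\{|t_i-s|\le2b\}M(Y_i)$. For points $(t,\theta)$, $(s,\vartheta)$ of $I\times K_0$ with $|t-s|\le\delta b$ and $\|\theta-\vartheta\|\le\delta$,
\[
\hE_tM\le CN(s),\qquad |\hR_t(\theta)-\hR_s(\vartheta)|\le C\eta N(s).
\]
Also $\E N(s)\le C$. Since $\lambda(t)R_t(\theta)$ is jointly continuous and Lipschitz in $\theta$, \eqref{eq:moments} gives $|\E\hR_s(\vartheta)-\lambda(t)R_t(\theta)|\le C\eta$ for large $n$.

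For fixed $\delta$, a grid of $O(1/b)$ points $(s,\vartheta)$ serves all $(t,\theta)$. Each $\hR_s(\vartheta)$ and $N(s)$ has variance $O(1/(nb))$, as in \eqref{eq:moments}. By Chebyshev's inequality, they are all within $\eta$ of their means, except with probability $O(1/(nb^2))\to0$. As $\eta$ is arbitrary, \eqref{eq:lln} follows.

Now fix $r\in(0,r_0)$. The continuous function $\lambda(t)\{R_t(\theta)-R_t(\theta^*(t))\}$ is positive on the compact set
\[
\{(t,\theta):\ t\in I,\ \theta\in K(t)\cap K_0,\ \|\theta-\theta^*(t)\|\ge r\}.
\]
By \eqref{eq:lln}, with probability tending to one, $\hR_t(\theta)>\hR_t(\theta^*(t))$ on this whole set. In case $(a)$, this covers every feasible $\theta$ at distance at least $r$ from $\theta^*(t)$. In case $(b)$, it covers the sphere of radius $r$, and hence its exterior by convexity. In both cases, for every $t\in I$, minimizers exist and all lie in the open ball of radius $r$. Therefore $\|\Delta\|_\infty=o_{\rP}(1)$, and $\nabla\hR_t(\htheta(t))=0$ on $I$ with probability tending to one.

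\paragraph{Linearization.}
Expand the equation $\nabla\hR_t(\htheta(t))=0$ at $\theta^*(t)$. The third derivative of $\hR_t$ is bounded by $\hE_tM$, and $(\lambda H)^{-1}$ is bounded on $I$ by continuity. So, with probability tending to one, at every $t\in I$,
\[
\big\|\Delta+(\lambda H)^{-1}S\big\|\le C\big(\rho\,\|\Delta\|+\|\Delta\|^2\big).
\]
When $\|\Delta\|_\infty\le\min\{1,1/(2C)\}$, the quadratic term is at most $\|\Delta\|/2$. Absorbing it gives $\|\Delta\|\le C'\rho$, and the right side is then at most $C''\rho^2$. By \eqref{eq:rho} and Markov's inequality,
\begin{equation}\label{eq:integrated}
\|\Delta\|_2^2+\int_I\big\|\Delta+(\lambda H)^{-1}S\big\|\,\de t=o_{\rP}(n^{-1/2}).
\end{equation}

Let $f(t,\sigma,y):=\<\phi(t),\zeta(t,\sigma,y)\>$ for $t\in I$, and $f:=0$ otherwise. By the definitions of $S$ and $\zeta$,
\[
-\int_I\<\phi,(\lambda H)^{-1}S\>\,\de t=\frac1n\sum_{i=1}^nf_b(D_i),\qquad
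f_b(u,\sigma,y):=\int w(v)f(u-bv,\sigma,y)\,\de v .
\]
We have $|f|,|f_b|\le CM(y)$, and $f_b\to f$ pointwise for $u\ne t_\pm$. Moreover $\E f(D_1)=0$, and $\E f_b(D_1)=O(b^2)$ by \eqref{eq:rho}. By dominated convergence,
\[
\E\Big[\Big(\frac1{\sqrt n}\sum_{i=1}^n(f_b-f)(D_i)\Big)^2\Big]\le\E\big[(f_b-f)(D_1)^2\big]+Cnb^4\longrightarrow0 .
\]
Together with \eqref{eq:integrated}, this proves \eqref{eq:linear}.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

The vectors $\varphi(D_i)$ are i.i.d.\ and centered given $t_i$. By \eqref{eq:integrable} they are square integrable, with covariance $V$. Since $\sum_\alpha L_\alpha=0$, we have $V\one=0$.

Write $\hq_{n,\eps}(\alpha):=\rP_{n,\eps}(\{x(\alpha)\})$. Apply Propositions~\ref{prop:response} and \ref{prop:estimates} on $I_\eps$, with $\phi=L_\alpha$. They give $\hq_{n,\eps}-q=n^{-1}\sum_{t_i\in I_\eps}\varphi(D_i)+o_{\rP}(n^{-1/2})$. Hence, for each fixed $\eps$,
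\[
\sqrt n(\hq_n-q)-\frac1{\sqrt n}\sum_{i=1}^n\varphi(D_i)
=\sqrt n(\hq_n-\hq_{n,\eps})-\frac1{\sqrt n}\sum_{i:\,t_i\notin I_\eps}\varphi(D_i)+o_{\rP}(1).
\]
Let $n\to\infty$ and then $\eps\downarrow0$. The first term on the right vanishes in probability by \eqref{eq:endpoint}. The second has mean square $\E[\|\varphi(D_1)\|^2\one\{t_1\notin I_\eps\}]$, which tends to zero. The left side does not depend on $\eps$, so it is $o_{\rP}(1)$. The central limit theorem for i.i.d.\ vectors completes the proof.\qed

\subsubsection{Proof of Corollary~\ref{cor:ce}}

We first check the conditions for CE. The identity $\nabla_\theta\hq_\sigma=-\hq_\sigma\nabla\ell^{\CE}_\sigma$, summed over $\sigma$, gives \eqref{eq:fisher}. In particular $\theta^*(t)$ is a stationary point of $R_t^{\CE}$. The loss is convex in $\theta$. Its derivatives in $(y,\theta)$ grow polynomially in $y$ for bounded $\theta$, so $R^{\CE}$ is smooth in $(t,\theta)$. For $A\in E\setminus\{0\}$, with $A_0:=0$,
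\[
\<A,H^{\CE}(t)A\>=\E_t\operatorname{Var}\big(\<A_\Sigma,(1,Y)\>\,\big|\,Y\big)>0,
\]
because $p_t$ and all posterior probabilities are positive. Thus $\theta^*(t)$ is the unique minimizer, and Assumption~\ref{ass:loss} holds with alternative $(b)$ and $K_0$ a large ball.

Next, differentiate \eqref{eq:fisher} at $\theta=\theta^*(t)$, as the envelope $M$ permits. This gives $\E_t[\nabla\ell\,(\nabla\ell^{\CE})^\top]=H^\ell(t)$, and therefore
\[
\E_t\big[\zeta^\ell(\zeta^{\CE})^\top\big]=\lambda(t)^{-2}H^{\CE}(t)^{-1}.
\]
The right side does not depend on $\ell$. Subtracting the case $\ell=\ell^{\CE}$ shows that $\zeta^\ell-\zeta^{\CE}$ is uncorrelated with $\zeta^{\CE}$ at each time $t$. The kernels $L_\alpha$ do not depend on the loss either, so
\[
\E_t\big[\varphi^\ell(\varphi^\ell)^\top\big]=\E_t\big[\varphi^{\CE}(\varphi^{\CE})^\top\big]
+\E_t\big[(\varphi^\ell-\varphi^{\CE})(\varphi^\ell-\varphi^{\CE})^\top\big].
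\]
Both terms on the right are positive semidefinite. Integrating against $\lambda(t)\,\de t$ shows that $V^{\CE}$ is finite and gives the stated identity.\qed

\end{document}
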